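\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\LL}{{\mathbb L}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\renewenvironment{proof}[1][Proof]{\noindent{\bf #1:} }{\hfill $\square$ \medskip}

\begin{document}

\title{Cardy's formula for a family of consistent polygonal fields on the square lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{verse}
{\footnotesize
\noindent
We consider two-colour consistent polygonal fields on the square lattice with line
activity one and V-vertex parameter in $[2\sqrt3-3,1/2]$, whose X-vertices are resolved
by independent coins with a prescribed bias. We prove that, in an explicit rhombic
embedding, the crossing probability of every Jordan quadrilateral converges to Cardy's
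formula. One end of the family is critical percolation on the triangular lattice. None of
the other members is positively associated, and the opposite end has all the symmetries
of the square lattice. We also show that the partition of a row into clusters has the
same law throughout the family, and that the one-arm exponent is $5/48$.
}
\end{verse}

\section{Introduction}

The polygonal Markov fields of Arak and Surgailis \cite{ArakSurg89} are random colourings
of the plane which, for special values of their parameters, are consistent and have an
explicit partition function. Their likeness to the Ising model has long suggested that
their contours might be tractable too. Nicholls \cite{Nich01} and Schreiber \cite{Schr05}
established long range order at low temperatures, and Schreiber \cite{Schr08} studied
higher order correlations with an exact solution as the eventual goal. Discrete fields,
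drawn on a fixed family of lines, were constructed by Schreiber and Van Lieshout
\cite{SchrLies10}. Van Lieshout \cite{Lies12} extended them to any number of colours and
allowed polygons of equal colour to touch at a corner. Even for two colours, this adds a
parameter $\alpha_V$ that weighs turns of the contours against such X-vertices.

A consistent two-colour field has rapidly decaying correlations and treats its colours
alike. One therefore expects its clusters to behave as in critical percolation. In
particular, crossing probabilities should have the conformally invariant limit predicted
by Cardy \cite{Card92}. Smirnov \cite{Smir01} proved Cardy's formula for independent
colours on the triangular lattice. It has been carried over to several models built on
that lattice or its dual, see \cite{CamiNewmSido02,ChayLei07,MouWu26}, and a recent
preprint \cite{Open26} treats independently coloured Poisson--Voronoi cells. For critical
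random-cluster models, rotational invariance and universality are studied in
\cite{DKKMO20,HansMano26}. Positive association, in some form, is a basic tool in this
area.

The purpose of this paper is to prove Cardy's formula for a one-parameter family of the
fields in \cite{Lies12}. We take two colours on the square lattice and give all lines
activity one, the upper end point of the range considered there. The parameter $\alpha_V$
may be anywhere in $[2\sqrt3-3,1/2]$. At each X-vertex, a coin whose bias is determined by
$\alpha_V$ decides which colour is connected. For $\alpha_V=1/2$ we recover Smirnov's
theorem. All other members are dependent and not positively associated, and to the best of
our knowledge the result is new for each of them. For $\alpha_V=2\sqrt3-3$ the coins are
fair and the model is invariant under all symmetries of $\Z^2$.

Several ingredients are borrowed. The contours turn out to carry the weights of Nienhuis's
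integrable dilute $O(n)$ model \cite{Nien90} at its percolation point. The commuting
transfer matrices of that model, and its relation to the triangular lattice, are discussed
in \cite{FeheNien15,MoriKlumPear22}. Ikhlef and Cardy \cite{IkhlCard09} found that
integrable weights on rhombi lead to discrete Cauchy relations, and pointed out that these
do not determine a scaling limit unless continuity is also known. Our observable is that of
Khristoforov and Smirnov \cite{KhriSmir21}, moved from triangles to rhombi. Exchanging rows
in order to compare lattices is the method of \cite{GrimMano14,GlazMano20}.

Three steps make the proof possible. First, the dynamic representation of the field shows
that a defect may be inserted anywhere without changing the partition function, so the
observable is a bounded expectation. Secondly, an exact identity for half planes yields
continuity of the observable from one lattice side to the next. Thirdly, this weak form of
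continuity suffices to identify the limit. We need neither a correlation inequality nor an
a priori crossing estimate for the dependent fields.

The paper is organised as follows. Section~\ref{S:model} defines the fields and states the
results. Section~\ref{S:tiles} rewrites the dynamic representation in terms of tiles. In
Section~\ref{S:rows} we compare the fields with the triangular lattice, and in
Section~\ref{S:cardy} we prove Cardy's formula. Critical exponents are derived in
Section~\ref{S:exponents}, and a short discussion closes the paper.

\section{Two-colour fields and their clusters}
\label{S:model}

Throughout, $\theta\in[\pi/3,\pi/2]$ and
\[
c=\frac{\sqrt3}{2},\qquad s=\sin\theta,\qquad
p=\sin\left(\frac{2\pi}{3}-\theta\right),\qquad
q=\sin\left(\theta-\frac{\pi}{3}\right).
\]
These numbers are non-negative and satisfy
\begin{equation}
\label{E:pq}
s=p+q,\qquad c^2=p^2+pq+q^2 .
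\end{equation}
Place the pixels at the points of $\LL=\{m+ne^{i\theta}:m,n\in\Z\}$ and colour them $+1$
(black) or $-1$ (white). Each node of the underlying linear tessellation is the centre of
a rhombus with corners $x$, $x+1$, $x+1+e^{i\theta}$, $x+e^{i\theta}$ in $\LL$. Give the
rhombus {\em label\/} $1$ if the product of these four colours is $-1$, that is, if the node
is a V-vertex, and label $0$ otherwise. The labels and the colours on the two axes $m=0$
and $n=0$ determine all colours.

\begin{defn}
\label{D:field}
Under $\PP=\PP_\theta$, the following choices are independent. Each pixel on the two axes
has a uniformly distributed colour. Each rhombus has label $1$ with probability
\[
\alpha_V=\frac{c}{c+s}.
\]
Each rhombus receives the diagonal from $x+1$ to $x+e^{i\theta}$ with probability $p/s$,
and the other diagonal with probability $q/s$. A {\rm cluster} is a maximal connected set
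of equally coloured pixels in the resulting triangulation.
\end{defn}

On a lattice parallelogram, the probability of a colouring is proportional to
$\alpha_V^{N}(1-\alpha_V)^{N'}$, where $N$ and $N'$ count the labels $1$ and $0$. This is
the law obtained from the factorisation in \cite[Corollary~3]{Lies12} for $k=2$ and
$\pi_l=1$. It is a stationary Markov field. The diagonals affect the clusters only at
X-vertices, where the four colours alternate.

Extend the colouring linearly over each triangle. Write ${\cal B}$ for the set on which the
extension is non-negative. The components of its zero set are the {\em contours}.

For $\theta=\pi/3$ we have $\alpha_V=1/2$ and $q=0$, which is critical site percolation on
the triangular lattice. For $\theta=\pi/2$ we have $\LL=\Z^2$, $\alpha_V=2\sqrt3-3$ and
$p=q$. Put $\beta=1-2\alpha_V\in[0,1)$. If $\theta>\pi/3$, then $\beta>0$. The corners of a
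rhombus are then coloured $(+,+,-,-)$ with probability $(1+\beta)/16>1/16$, although any
two of them are independent. Hence the increasing events `the first two corners are black'
and `at least one of the last two is black' are negatively correlated.

Let $\tau=e^{2\pi i/3}$ and let $\Delta$ be the open triangle with vertices
$\tau,\tau^2,1$. Our main result is the following.

\begin{thm}
\label{T:cardy}
Let $\theta\in[\pi/3,\pi/2]$. Let $D$ be a bounded Jordan domain with distinct boundary
points $a_1,a_2,a_3,a$ in anticlockwise order, and let $\varphi:D\to\Delta$ be the
conformal map with $\varphi(a_j)=\tau^j$. Then
\[
\lim_{\delta\downarrow0}\PP_\theta\left(\overline D\cap\delta{\cal B}
\mbox{ contains a path from the arc } a_1a_2 \mbox{ to the arc } a_3a\right)
=\frac{\varphi(a)-1}{\tau-1}.
\]
\end{thm}

The right hand side is Cardy's formula in Carleson's form. We call it the {\em Cardy
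value\/} of the quadrilateral. The proof passes through an identity that holds without any
scaling limit.

\begin{thm}
\label{T:row}
For $\theta\in[\pi/3,\pi/2]$, all contours are $\PP_\theta$-almost surely closed curves.
The law of the partition of the row $\Z\subset\LL$ induced by the clusters does not depend
on $\theta$.
\end{thm}

Together, the two theorems give critical exponents. Write
$\Lambda_n=\{x+ye^{i\theta}:|x|,|y|\leq n\}$.

\begin{thm}
\label{T:exponents}
For $\theta\in[\pi/3,\pi/2]$, the cluster ${\cal C}$ of the origin satisfies, as the
integer $n$ tends to infinity,
\[
\PP_\theta({\cal C}\cap\partial\Lambda_n\neq\emptyset)=n^{-5/48+o(1)},\qquad
\PP_\theta(n\in{\cal C})=n^{-5/24+o(1)}.
\]
\end{thm}

\section{Dynamic representation with a defect}
\label{S:tiles}

Inside a rhombus, the contours form disjoint arcs that join midpoints of sides. Up to
deformation there are nine patterns, which we call {\em tiles}. A side of a tile is
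{\em occupied\/} if an arc ends on it. For a rhombus with angles $\phi$ and $\pi-\phi$,
where $0<\phi<\pi$, assign weights as follows.
\begin{center}
\begin{tabular}{|l|c|}
\hline
no arc, or one arc joining opposite sides & $\sin\phi$ \\
one arc joining adjacent sides & $c$ \\
two arcs, cutting off the corners of angle $\phi$ & $\sin(2\pi/3-\phi)$ \\
two arcs, cutting off the other two corners & $\sin(\phi-\pi/3)$ \\
\hline
\end{tabular}
\end{center}
The rule is unchanged if the roles of $\phi$ and $\pi-\phi$ are swapped. For the rhombi of
$\LL$ the weights are $s$, $c$, $p$ and $q$.

A {\em filling\/} of a finite union $\Omega$ of rhombi assigns a tile to each of them. Its
weight is the product of the tile weights. A side shared by two rhombi of $\Omega$ is a
{\em defect\/} if it is occupied in exactly one of them. A {\em track\/} of $\Omega$ is a
maximal run of consecutive rhombi in a row or column. Its {\em entry bit\/} records whether
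its first side, the leftmost or lowest one, is occupied.

Opposite sides of a tile are in different states precisely when the label is $1$. Thus the
state changes along a track at every label $1$ and at every defect, and nowhere else. Once
the set of defects is fixed, any choice of labels and entry bits gives one filling, up to
the choice between the two tiles with two arcs. Since $p+q=s$, the total weight of the
fillings is
\begin{equation}
\label{E:Z}
Z_\Omega=2^{\,\mbox{\scriptsize number of tracks}}\,
(c+s)^{\mbox{\scriptsize number of rhombi}},
\end{equation}
{\em whatever the set of defects}.

Let $\PP^\Omega$ and $\PP^\Omega_e$ be the normalised weights on fillings without defects
and on fillings whose only defect is $e$. Under both laws the labels are independent
Bernoulli$(\alpha_V)$ variables and the entry bits are independent and fair. If $\Omega$ is
a parallelogram, $\PP^\Omega$ is the law of its tiles under $\PP$. The same recipe, with one
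fair bit for each row and each column, defines a whole plane law $\PP_e$. On a parallelogram
contained in $\Omega$ that has $e$ as an interior side, $\PP_e$ and $\PP^\Omega_e$ agree.

We need two estimates. Both rest on Fourier inversion: if $Y$ takes values in a subgroup $H$
of $\Z_2^m$, its total variation distance from the uniform law on $H$ is at most
\begin{equation}
\label{E:fourier}
\sum_{S\notin H^\perp}\left|\EE(-1)^{S\cdot Y}\right| .
\end{equation}
If $S\cdot Y$ is the sum of $N$ distinct labels, the corresponding term is $\beta^N$.

\begin{lem}
\label{L:free}
Let a lattice parallelogram $\Lambda$ be cut by lattice lines into at most $K\times K$
blocks, each having between $n$ and $Kn$ rows and between $n$ and $Kn$ columns. Let
$\Omega$ be a union of blocks that does not meet $\partial\Lambda$. Suppose that the
remaining blocks are connected through common sides. Then the law of the tiles in $\Omega$
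under $\PP$ is within total variation distance $Ce^{-\kappa n}$ of $\PP^\Omega$, where
$C,\kappa>0$ depend only on $K$ and $\theta$.
\end{lem}

\begin{proof}
A {\em gap\/} is the run of rhombi between two successive tracks of $\Omega$ in the same row
or column. Let $Y$ list, for each gap, the sum of its labels modulo two. The first tracks of
the rows and columns have independent fair entry bits, independent of all labels. Every
later entry bit is the sum of the preceding entry bit, of labels in $\Omega$, and of one
coordinate of $Y$. As $Y$ is independent of the labels in $\Omega$, it suffices to show that
$Y$ is nearly uniform.

Let $S$ be a set of gaps and let $N(S)$ count the rhombi covered by exactly one of them. For
a block $B$ outside $\Omega$, let $x_B$ and $y_B$ be the fractions of its rows and of its
columns that are part of gaps in $S$. The block contributes at least
\[
n^2\left(x_B(1-y_B)+y_B(1-x_B)\right)\geq n^2|x_B-y_B|
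\]
to $N(S)$. Horizontally adjacent blocks outside $\Omega$ have the same $x_B$, vertically
adjacent ones have the same $y_B$, and $x_B=y_B=0$ in a corner of $\Lambda$. Following a
self-avoiding chain of blocks from a corner, we find $\max(x_B,y_B)\leq N(S)/n^2$ for all
$B$. Hence $|S|\leq 2K^3N(S)/n$. There are at most $2K^3n$ gaps, so (\ref{E:fourier}) is at
most $(1+\beta^{n/(2K^3)})^{2K^3n}-1$.
\end{proof}

\begin{lem}
\label{L:move}
Let $B\subseteq\Omega$ be a parallelogram of $m\times m$ rhombi, and let $e,e'$ be interior
sides of $B$. The laws of the tiles outside $B$ under $\PP^\Omega_e$ and $\PP^\Omega_{e'}$
are within total variation distance $\eta_m=4((1+\beta^{m/2})^{2m}-1)$, which tends to zero
as $m\to\infty$.
\end{lem}

\begin{proof}
Let $Y\in\Z_2^{2m}$ list the label sums of the rows and columns of $B$. It lies in the
subgroup $H$ of vectors with even sum. The term of (\ref{E:fourier}) belonging to $j$ rows
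and $k$ columns is $\beta^{j(m-k)+k(m-j)}$. It is unchanged on taking complements, and for
$j+k\leq m$ the exponent is at least $m(j+k)/2$. So $Y$ is within $\eta_m/2$ of the uniform
law on $H$.

The tiles outside $B$ depend on the labels and the defect in $B$ only through the net
changes of state along the rows and columns of $B$. These form the vector $Y$ with one
coordinate flipped. Wherever the defect is, this vector is within $\eta_m/2$ of the uniform
law on the complement of $H$.
\end{proof}

\section{Comparison with the triangular lattice}
\label{S:rows}

We also use tiles on equilateral triangles. Such a tile is empty or has one arc joining two
midpoints, and its weight is $1$. Up to the factor $c$, a rhombus of angle $\pi/3$ is a pair
of triangles.

Let $\theta>\pi/3$. Put $A=0$, $B=1$, $C=e^{i\pi/3}$, and let a prime denote translation by
$e^{i\theta}$. Number the sides of the pentagon $ABB'C'A'$ from $1$ to $5$ in this order,
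starting with $AB$. Its {\em first dissection\/} consists of the rhombus $ABB'A'$ and the
triangle $A'B'C'$. Its {\em second dissection\/} consists of the triangle $ABC$ and the
rhombi $ACC'A'$ and $CBB'C'$. For a partial matching $\mu$ of the five sides, let $W_j(\mu)$
be the total weight of the defect free fillings of the $j$-th dissection that induce $\mu$.
Closed loops are allowed and carry no extra factor.

The next identity expresses the known integrability of the weights. We verify it directly.

\begin{lem}
\label{L:pentagon}
$W_2=sW_1$.
\end{lem}

\begin{proof}
In $ACC'A'$, the empty and straight tiles have weight $q$. Cutting off $A$ and $C'$ has
weight $s$, and cutting off $C$ and $A'$ has weight $-p$. In $CBB'C'$, the empty and straight
tiles have weight $p$. Cutting off $B$ and $C'$ has weight $s$, and cutting off $C$ and $B'$
has weight $-q$.

The occupied outer sides determine the state of the inner side of the first dissection. For
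the three inner sides of the second they leave two possibilities, complementary to each
other. Table~\ref{Tab:pentagon} lists the outcome for all $21$ planar matchings.

For example, consider $23|45$. If the inner sides are vacant, the weight is $c^2$. If they
are occupied, both rhombi carry two arcs. Three of the four choices give $23|45$, with
weights $pq$, $-sp$ and $-sq$, and the fourth gives $25|34$. In every line of the table,
$W_2=sW_1$ by (\ref{E:pq}).
\end{proof}

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
matching & $W_1$ & $W_2$ \\
\hline
$\emptyset$, $13$, $14$, $25$, $34$ & $s$ & $pq+c^2$ \\
$12$, $15$, $23$, $24$, $35$, $45$ & $c$ & $pc+qc$ \\
$25|34$ & $s$ & $s^2$ \\
$23|45$ & $0$ & $c^2+pq-sp-sq$ \\
$12|34$, $15|34$ & $c$ & $sc$ \\
$13|45$ & $0$ & $pc-pc$ \\
$14|23$ & $0$ & $qc-qc$ \\
$15|24$ & $p$ & $sp$ \\
$12|35$ & $q$ & $sq$ \\
$12|45$ & $q$ & $c^2-p^2$ \\
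$15|23$ & $p$ & $c^2-q^2$ \\
\hline
\end{tabular}
\end{center}
\caption{Weights of the two dissections of the pentagon.}
\label{Tab:pentagon}
\end{table}

Let $\ell$ be the real axis, and consider the paths formed by the tiles above it.

\begin{lem}
\label{L:return}
Almost surely, every path in the upper half plane that starts on $\ell$ returns to $\ell$.
\end{lem}

\begin{proof}
Consider the strip formed by the first $h$ rows of rhombi. The colourings of its successive
columns of pixels form a finite Markov chain with positive transition probabilities.
Therefore monochromatic columns occur infinitely often in both directions, and no infinite
path stays in the strip.

Call a path in the strip a {\em crossing\/} if it joins the bottom to the top. By
stationarity, any translation covariant family of crossings has the same intensity whether
it is counted at the lower or at the upper ends. Let $\rho_h$ be the intensity of all
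crossings. It decreases in $h$, and we must show that its limit $\rho$ is zero.

Suppose not, and fix an integer $L\geq2/\rho$. With probability at least $1/L$, a given run
of $L$ top sides contains the ends of two consecutive crossings. The other occupied top
sides between these ends are matched among themselves within the strip. Their number is
even, so the pixel just left of the first end and the pixel just right of the second have
the same colour.

Given the strip, with probability at least $\alpha_V^L/2$, all pixels of the next row that
lie directly above this stretch have that colour. The new row then matches the occupied
sides of the stretch among themselves. The two crossings are thereby joined, and neither
reaches height $h+1$. Hence $\rho_h-\rho_{h+1}\geq\alpha_V^L/L^2$ for every $h$, which is
impossible.
\end{proof}

The upper half plane thus induces a partial matching $M^+$ of $\Z+1/2$, whose matched points
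are the midpoints of the occupied sides. By symmetry under a half turn, the lower half plane
induces a partial matching $M^-$.

\begin{lem}
\label{L:matching}
The laws of $M^+$ and of $M^-$ do not depend on $\theta$.
\end{lem}

\begin{proof}
Close a row of $N$ rhombi of angle $\theta$ into a ring. For partial matchings $\mu,\mu'$ of
$\Z_N$, consider the defect free fillings of the ring whose occupied top sides are the
points matched by $\mu$. Let $T_\theta(\mu,\mu')$ be the total weight of those that induce
$\mu'$ at the bottom when $\mu$ is attached on top.

Given the top, a filling is specified by labels with even sum, one bit for the row, and the
choices between tiles with two arcs. Each row of the matrix $T_\theta$ therefore has sum
$(s+c)^N+(s-c)^N$. Divide by this number to make $T_\theta$ stochastic. The empty matching
can be reached from every state in one step, so $T_{\pi/3}$ has a unique invariant law
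$\nu_N$. Under $\nu_N$, the set of matched points is uniform among sets of even size.

Now let $\theta>\pi/3$, and put a ring of triangles on top of a ring of angle $\theta$. Each
upward triangle forms a first dissection with the rhombus below it. Replace all of these by
second dissections. Each downward triangle now forms, with the two rhombi below it, a second
dissection rotated by $\pi$. Replace all of these by rotated first dissections. The result is
a ring of angle $\theta$ on top of a ring of triangles. The factors $s^N$ from
Lemma~\ref{L:pentagon} cancel, so
\[
T_\theta T_{\pi/3}=T_{\pi/3}T_\theta .
\]
Consequently $\nu_NT_\theta$ is invariant for $T_{\pi/3}$, and so $\nu_NT_\theta=\nu_N$.

Start from $\nu_N$ and attach $h$ rings of angle $\theta$ below it. The matching at the
bottom again has law $\nu_N$. In a window of height $h$ and fixed width, the law of the tiles
converges as $N\to\infty$ to their law under $\PP_\theta$, because the parity conditions on
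whole rings become negligible. By Lemma~\ref{L:return}, the paths from any fixed finite set
of midpoints return within a large enough window with $\PP_\theta$-probability arbitrarily
close to one. Identifying $\Z_N$ with an interval centred at the origin, we conclude that
$\nu_N$ converges locally to the law of $M^+$ under $\PP_\theta$. This holds for every
$\theta\in[\pi/3,\pi/2]$, and $\nu_N$ does not depend on $\theta$. A half turn gives the
claim for $M^-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:row}]
Let $X$ be the sequence of states of the sides on $\ell$. It consists of independent fair
bits. Given $X$, the tiles of the two half planes are independent. Since $X$ is a function of
$M^+$ and also of $M^-$, Lemma~\ref{L:matching} shows that the law of the pair $(M^+,M^-)$
does not depend on $\theta$.

The pair determines whether all contours that meet $\ell$ are closed. For $\theta=\pi/3$ they
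are, as there is no infinite cluster \cite{Kest82}. By stationarity, for every $\theta$ all
contours that meet a horizontal lattice line are closed. A contour that meets no such line
would require a whole row of labels $0$, which has probability zero.

Two pixels lie in the same cluster if and only if no contour separates them. For pixels on
$\ell$, this means that every contour crosses the interval between them an even number of
times. That event is determined by $(M^+,M^-)$.
\end{proof}

The same comparison works in the presence of a defect.

\begin{lem}
\label{L:onepath}
Let $e$ be a horizontal side. Under $\PP_e$, almost surely all paths are closed except for
the infinite path that starts at the midpoint of $e$.
\end{lem}

\begin{proof}
We must rule out doubly infinite paths. First let $\theta=\pi/3$, where we use the switching
argument of \cite{KhriSmir21}. In $\Lambda_n$, for large $n$, the laws $\PP$ and $\PP_e$ are
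uniform on two families of sets of half-edges of the honeycomb lattice. By (\ref{E:Z}) the
families have the same size.

Fix a midpoint $x$ and a path $\gamma$ through $x$ with both ends on $\partial\Lambda_n$.
Suppose that $\gamma$ occurs in some filling with defect $e$. In that filling, the path
$\gamma'$ from $e$ reaches $\partial\Lambda_n$ and is disjoint from $\gamma$. Taking the
symmetric difference with this fixed $\gamma'$ is a bijection from the fillings with defect
$e$ that contain $\gamma$ to the defect free fillings that contain $\gamma$. Summing over
$\gamma$, we see that the path through $x$ is no more likely to reach $\partial\Lambda_n$ in
both directions under $\PP_e$ than under $\PP$. Letting $n\to\infty$ proves the claim for
$\theta=\pi/3$.

For general $\theta$, assume that $e\subset\ell$. The upper half plane sees fair bits $X$ on
$\ell$. The lower half plane sees $X$ with the bit at $e$ flipped, which has the same law.
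Given $X$, the two halves are independent, and each has the same conditional law as under
$\PP$ given the bits that it sees. As before, the law of $(M^+,M^-)$ does not depend on
$\theta$, so no doubly infinite path meets $\ell$. Each half plane by itself has the same law
as under $\PP$, so by Theorem~\ref{T:row} neither contains a doubly infinite path.
\end{proof}

\section{Crossing probabilities}
\label{S:cardy}

Let $\Omega$ be a union of rhombi bounded by a simple lattice polygon, with distinct boundary
pixels $u_1,u_2,u_3$ in anticlockwise order. Draw a closed curve $\Gamma$ just outside
$\Omega$, and join the midpoint of each boundary side to $\Gamma$ by a short leg. For each
boundary pixel $v$, mark a point $v^*$ on $\Gamma$ between the two adjacent legs. These
points cut $\Gamma$ and the legs into Y-shaped pieces. We treat each Y-shaped piece as a
triangle: it is empty or carries one arc joining two of its three tips, with weight $1$.

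Call the midpoints of the sides and the points $v^*$ {\em ports}. Each port belongs to exactly
two pieces, rhombic or Y-shaped. It is a defect if it is the end of an arc in exactly one of
them. For a port $z\notin\{u_1^*,u_2^*,u_3^*\}$, consider the fillings of all pieces whose
defects are exactly $u_1^*,u_2^*,u_3^*$ and $z$. The tiles in $\Omega$ determine the states of
the legs, after which $\Gamma$ can be completed in exactly two ways. By (\ref{E:Z}) the total
weight is $2Z_\Omega$ for every $z$.

\begin{defn}
For such a filling, let $u_J^*$ be the other end of the path that starts at $z$. Set
\[
F(z)=\frac{1}{2Z_\Omega}\sum \mbox{\rm weight}\times\tau^J ,
\]
where the sum runs over these fillings. Thus $F(z)\in\overline\Delta$.
\end{defn}

Let $v$ be a boundary pixel strictly between $u_3$ and $u_1$. Colour the outside of $\Gamma$
black from $u_1^*$ to $u_2^*$ and from $u_3^*$ to $v^*$, and white elsewhere. The fillings
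counted by $F(v^*)$ are then the interfaces of the colourings of $\Omega$. The tiles have law
$\PP^\Omega$, and the two completions of $\Gamma$ correspond to the two colourings with given
tiles. As in \cite[Lemma~2]{KhriSmir21}, planarity gives $J=1$ if a black path in $\Omega$
joins the closed boundary arcs $u_1u_2$ and $u_3v$, and $J=3$ otherwise. Writing $h(v)$ for the
probability of such a path, we obtain
\begin{equation}
\label{E:boundary}
F(v^*)=1+(\tau-1)h(v).
\end{equation}
The function $h$ is non-decreasing along the arc. By cyclic symmetry, $F(v^*)$ moves
monotonically in the segment $[\tau^j,\tau^{j+1}]$ as $v$ runs between $u_j$ and $u_{j+1}$,
with indices modulo three.

\begin{lem}
\label{L:cauchy}
Let a rhombus of $\Omega$ have anticlockwise side vectors $d_1,\dots,d_4$ and midpoints
$m_1,\dots,m_4$. Then
\begin{equation}
\label{E:cauchy}
\sum_{k=1}^4 d_kF(m_k)=0 .
\end{equation}
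If a boundary side with midpoint $m$ runs anticlockwise from $v$ to $v'$, and
$v,v'\notin\{u_1,u_2,u_3\}$, then
\begin{equation}
\label{E:Y}
F(m)+\tau F(v^*)+\tau^2F(v'^*)=0 .
\end{equation}
\end{lem}

\begin{proof}
Fix the filling outside the rhombus. Its paths end at one or at three of the points $m_k$.
Choosing which $m_k$ is the defect then determines the occupied sides of the tile. Note that
$d_3=-d_1$ and $d_4=-d_2$.

Suppose that there is one end, say at $m_1$. The defects $m_1,\dots,m_4$ give tile weights
$s,c,s,c$ and the same value of $J$. The contribution to (\ref{E:cauchy}) vanishes.

Suppose that there are three ends, say at $m_1,m_2,m_3$. Let $\phi$ be the angle between the
first two sides, so that $d_2=-e^{-i\phi}d_1$. The defects $m_1,m_2,m_3$ give the tiles $23$,
$13$, $12$, with weights $c,s,c$. The defect $m_4$ gives the tiles $12|34$ and $23|14$, with
weights $x=\sin(2\pi/3-\phi)$ and $y=\sin(\phi-\pi/3)$. If two of the three ends are joined
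outside the rhombus, then so are two of the points $u_j^*$. In that case $J$ is the same for
all five tiles, and the contribution vanishes because $x+y=s$.

Otherwise, three disjoint paths lead from $m_1,m_2,m_3$ to the marked points. By planarity they
end at $u_j^*,u_{j+1}^*,u_{j+2}^*$ for some $j$. The contribution is a multiple of
\[
d_1c\,(1-\tau^2)+d_2\,(s\tau-x\tau^2-y).
\]
Since $x+y=s=\sin\phi$ and $x-y=\sqrt3\cos\phi$,
\[
c\,(1-\tau^2)=-\tfrac32\,i\tau,\qquad s\tau-x\tau^2-y=-\tfrac32\,i\tau e^{i\phi},
\]
so this contribution vanishes too.

For (\ref{E:Y}), fix the filling outside the Y-shaped piece. The three choices of defect have
equal weight. The tips $m,v^*,v'^*$ are in anticlockwise order, so the three values of $J$ are
either equal or of the form $j,j+1,j+2$. It remains to note that
$1+\tau+\tau^2=1+\tau^2+\tau^4=0$.
\end{proof}

Equation (\ref{E:cauchy}) alone would allow $F$ to have different limits on the two families
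of parallel sides. The next lemma excludes this.

\begin{lem}
\label{L:continuity}
For every $\varepsilon>0$ there is an $n$, depending only on $\varepsilon$ and $\theta$, with
the following property. If the parallelogram $B_n$ of $(2n+1)\times(2n+1)$ rhombi centred at a
rhombus $R$ lies in $\Omega$, then $|F(m)-F(m')|\leq5\varepsilon$, where $m$ is the midpoint of
the bottom side of $R$ and $m'$ is the midpoint of any side of $R$.
\end{lem}

\begin{proof}
Let $e,e'$ be the two sides. Choose $r\geq1$ with $\eta_{2r+1}\leq\varepsilon$. Let $E_n$ be
the event that exactly one path in $B_n\setminus B_r$ joins the inner to the outer boundary.

By Lemma~\ref{L:onepath}, under $\PP_e$ the set $B_r$ meets finitely many closed paths and one
infinite path, which has a last visit to $B_r$. Hence $E_n$ almost surely holds for all large
$n$. Fix $n$ with $\PP_e(E_n)\geq1-\varepsilon$. Then $\PP_e^\Omega(E_n)\geq1-\varepsilon$ and,
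by Lemma~\ref{L:move}, $\PP^\Omega_{e'}(E_n)\geq1-2\varepsilon$.

On $E_n$, only one path outside $B_r$ leads from $B_r$ to a marked point, and that point is
$u_J^*$. So $\tau^J{\bf 1}_{E_n}$ is a function of the filling outside $B_r$, the same function
for $e$ and for $e'$. By Lemma~\ref{L:move}, its two expectations differ by at most
$2\varepsilon$. Adding the three errors proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:cardy}]
First let $D$ be a polygon whose sides are parallel to $1$ or to $e^{i\theta}$. Move each line
that carries a side to a nearest line of $\delta\LL$, obtaining a lattice polygon
$\Omega_\delta$. Choose boundary pixels $u_j$ and $v_\delta$ within $O(\delta)$ of $a_j$ and
$a$. We claim that
\begin{equation}
\label{E:claim}
h(v_\delta)\to\frac{\varphi(a)-1}{\tau-1}.
\end{equation}

Define $f_\delta$ on each rhombus as the value of $F$ at the midpoint of its bottom side. Define
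$g_\delta$ on the boundary side that starts at $v$ as $F(v^*)$, and as $\tau^j$ if $v=u_j$.
Identify $\partial\Omega_\delta$ with $\partial D$ by affine maps between corresponding sides of
the polygons. Both functions are bounded by one. Along a subsequence of any sequence
$\delta\downarrow0$, they converge weakly$^*$ to some $f\in L^\infty(D)$ and
$g\in L^\infty(\partial D)$. By convexity, $g\in[\tau^j,\tau^{j+1}]$ almost everywhere on the arc
$a_ja_{j+1}$.

Let $\psi$ be a smooth function on the plane and write $z_R$ for the centre of a rhombus $R$.
Each interior side is traversed once in each direction, so (\ref{E:cauchy}) gives
\begin{equation}
\label{E:stokes}
\sum_{e\subset\partial\Omega_\delta}\psi(m_e)F(m_e)\,d_e
=\sum_R\sum_{k=1}^4\left(\psi(m_k)-\psi(z_R)\right)F(m_k)\,d_k ,
\end{equation}
where $m_e$ and $d_e$ are the midpoint and the anticlockwise vector of $e$.

On the right, each coefficient of $F(m_k)$ is $O(\delta^2)$. For fixed $\varepsilon$,
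Lemma~\ref{L:continuity} applies to all but $O(1/\delta)$ rhombi. We may therefore replace
$F(m_k)$ by $f_\delta(z_R)$ at a total cost $o(1)$. Moreover,
\[
\sum_{k=1}^4\left(\psi(m_k)-\psi(z_R)\right)d_k=2i\int_R\bar\partial\psi+O(\delta^3).
\]
On the left, (\ref{E:Y}) gives $|F(m_e)-F(v^*)|=|F(v^*)-F(v'^*)|$ for all but at most six
boundary sides. By monotonicity the sum of these differences is bounded. We may therefore
replace $F(m_e)$ by $g_\delta$ at a total cost $O(\delta)$. In the limit, (\ref{E:stokes})
becomes
\begin{equation}
\label{E:weak}
\oint_{\partial D}\psi g\,dz=2i\int_D f\,\bar\partial\psi .
\end{equation}

Taking $\psi$ with compact support in $D$ shows that $f$ is holomorphic. Being bounded, $f$ has
non-tangential limits almost everywhere on $\partial D$. By Stokes' formula on smaller parallel
polygons and dominated convergence, (\ref{E:weak}) also holds with these limits in place of $g$.
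Hence they equal $g$.

The map $\varphi$ extends conformally across $\partial D$ except at finitely many points. So
$G=f\circ\varphi^{-1}$ is bounded and holomorphic on $\Delta$, and on each side of $\Delta$
almost all its boundary values lie in that same side. By the reflection principle, the rule
$G(\sigma z)=\sigma G(z)$ extends $G$ holomorphically to the plane minus the vertices of a
triangular tiling. Here $\sigma$ ranges over the group generated by the reflections in the sides
of $\Delta$. The function $G(z)-z$ is bounded, since $|G(\sigma z)-\sigma z|=|G(z)-z|$. Its
singularities are thus removable, and it is constant. The constant is parallel to all three sides
of $\Delta$, hence zero.

We have shown that $f=\varphi$ and $g=\varphi$ for every subsequential limit. Monotone functions
that converge weakly to a continuous function on an interval converge locally uniformly in its
interior. Hence (\ref{E:boundary}) implies (\ref{E:claim}). By Lemma~\ref{L:free} and colour
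symmetry, the probability of a black lattice crossing of $\Omega_\delta$ has the same limit under
$\PP$.

For a general Jordan domain we use the usual sandwich argument, cf.\ \cite[Chapter~7]{BollRior06}.
By the Schoenflies theorem, some homeomorphism $\Psi$ of the plane maps $[0,1]^2$ onto
$\overline D$ and the vertical sides onto the arcs $a_1a_2$ and $a_3a$. For small $\eta>0$,
approximate the boundary of $\Psi([-\eta,1+\eta]\times[\eta,1-\eta])$ uniformly by a simple
polygon of the kind just treated. If the approximation is close enough, then for small $\delta$
every black lattice crossing of the polygon contains a path as in the theorem.

By Rad\'o's theorem \cite[Chapter~2]{Pomm92}, uniform convergence of Jordan curves to a Jordan
curve implies uniform convergence of the normalised Riemann maps on the closed disc. The Cardy
value of the polygon can therefore be made arbitrarily close to that of $D$. This proves the lower
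bound.

For the upper bound, argue in the same way with white crossings of
$\Psi([\eta,1-\eta]\times[-\eta,1+\eta])$ in the other direction. Such a crossing is disjoint from
$\delta{\cal B}$ and so excludes the event in the theorem. The Cardy values of a quadrilateral in
its two directions add up to one, which completes the proof.
\end{proof}

\section{Application to critical exponents}
\label{S:exponents}

For critical site percolation on the triangular lattice, Lawler, Schramm and Werner
\cite{LawlSchrWern02} proved that the cluster of the origin reaches distance $n$ with probability
$n^{-5/48+o(1)}$. On that lattice, the Russo--Seymour--Welsh estimates and Harris' inequality
\cite{Kest82} then give
\begin{equation}
\label{E:triangular}
\PP(n\in{\cal C})=n^{-5/24+o(1)},\qquad
t(n):=\PP({\cal C}\mbox{ contains an integer }x\mbox{ with }|x|\geq n)=n^{-5/48+o(1)}.
\end{equation}
Indeed, the first probability is comparable to the square of the one-arm probability, and the
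second to the one-arm probability itself.

\medskip
\begin{proof}[Proof of Theorem~\ref{T:exponents}]
By Theorem~\ref{T:row}, (\ref{E:triangular}) holds for every $\theta$. Write
$r(n)=\PP({\cal C}\cap\partial\Lambda_n\neq\emptyset)$. Since $r(n)\geq t(n)$, only an upper bound
for $r(n)$ is needed.

Let $M\geq3$ be an integer, and let $U^\pm$ be the closures of the upper and lower halves of
$\Lambda_{Mn}\setminus\Lambda_{2n}$. Suppose that ${\cal C}$ reaches $\partial\Lambda_{Mn}$ but
contains no integer $x$ with $|x|\geq n$. Then ${\cal C}$ reaches $\partial\Lambda_n$, and one of
$U^\pm$ has a monochromatic crossing from its inner to its outer boundary.

The extremal distance between these boundaries in $U^\pm$ is at least $\pi^{-1}\log M-O(1)$. The
Cardy value at extremal distance $L$ is $O(e^{-\pi L/3})$. By Theorem~\ref{T:cardy}, we can fix $M$
so large that, for all large $n$, the probabilities of a monochromatic crossing of $U^+$ and of
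$U^-$ add up to at most $M^{-1/4}$.

The events in question are determined by the tiles in $\Lambda_n$ and in $U^\pm$ respectively.
Lemma~\ref{L:free} applies to $\Omega=\Lambda_n\cup U^+$ and to $\Omega=\Lambda_n\cup U^-$, and
under $\PP^\Omega$ the two components are independent. Hence, for large $n$,
\[
r(Mn)\leq t(n)+M^{-1/4}\,r(n)+O(e^{-\kappa n}).
\]
Since $1/4>5/48$, iteration along the powers of $M$ and monotonicity of $r$ give
$r(n)\leq n^{-5/48+o(1)}$.
\end{proof}

\section{Summary and discussion}

We have proved Cardy's formula for the two-colour consistent polygonal fields of
Definition~\ref{D:field}, in an explicit embedding of the lattice. Along a row, their clusters have
exactly the same law as in critical percolation on the triangular lattice, and their one-arm
exponent is $5/48$. Consistency enters through (\ref{E:Z}). The X-vertices admitted in
\cite{Lies12} supply the two tiles on which the cancellation in Lemma~\ref{L:cauchy} depends.

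The restrictions on the parameters are essential to the method. If all lines have activity
$\pi_l=\lambda$, the empty and straight tiles have weights $1-\alpha_V\lambda^2$ and
$1-\alpha_V\lambda$. The first case of Lemma~\ref{L:cauchy} requires these to be equal, which for
$\alpha_V,\lambda>0$ forces $\lambda=1$. The last case ties the bias of the coins and the angle of
the rhombi to $\alpha_V$. Thus our results do not cover smaller activities, more than two colours,
or the Arak process in the continuum.

Nor have we proved that the contours converge to SLE$_6$. That would require crossing estimates
near the rough boundary left by a partly explored contour, where the conditional law of the field
is no longer $\PP^\Omega$. It seems the natural next question.

\end{document}
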